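# The Time–Memory–Delay Trade-off in Online Change Detection with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much time and memory are needed to detect a change of size $\Delta$, measured in maximum mean discrepancy, in a multivariate data stream. Kalinke and Gavioli-Akilagun obtain a delay of order $\Delta^{-2}$ for compactly supported data by evaluating and storing order $\Delta^{-4}$ random Fourier features. We give a detector that accepts any budget of $r$ operations per observation and $s$ units of memory. Up to logarithmic factors, its delay is
$$\frac1{\Delta^2}+\frac1{rs^2\Delta^4}$$
for every continuous translation-invariant kernel and all distributions, with no knowledge of $\Delta$. In particular, time and memory $\Delta^{-2/3}$ suffice for the optimal delay. We also prove a converse for a fixed kernel. Every detector that reads the data through random Fourier features needs this many pre-change observations, and every such detector with a data-independent schedule incurs this delay. The optimal guarantee is therefore attainable for all kernels exactly when $rs^2\gtrsim\Delta^{-2}$, up to logarithmic factors.

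## 1 Introduction

An online change point detector reads a stream one observation at a time and should raise an alarm soon after the distribution changes. When neither distribution is known, the maximum mean discrepancy (MMD) of a kernel is a natural measure of the size $\Delta$ of the change. For fast streams, the work per observation and the memory matter as much as the delay.

Kalinke and Gavioli-Akilagun [1] proposed Online RFF-MMD, a detector based on random Fourier features (RFFs) that needs neither training data nor a window length. Their main theorem [1, Theorem 3] states that, at false alarm probability $\alpha$, a change at time $\eta\gtrsim\Delta^{-2}\log(2\eta/\alpha)$ is detected with delay $O(\Delta^{-2}\log(2\eta/\alpha))$. The theorem has two limitations. First, it requires at least order $(d+\log(1/\alpha))\Delta^{-4}$ features in dimension $d$, and gives no guarantee with fewer. Second, it requires compactly supported data and a spectral measure with a finite second moment.

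We remove both limitations with a detector called Pooled RFF. A change visible at few frequencies must be large at those frequencies, so a few stored observations reveal it. A change visible at many frequencies survives when several features share a counter. Balancing these two cases turns out to be optimal.

Our contributions are the following.

- **A delay bound for every budget.** We prove the bound in the abstract with an absolute constant and no assumption on the distributions (Theorem 3). It yields the conclusion of [1, Theorem 3] whenever $rs^2\ge\Delta^{-2}$, under a weaker condition on $\eta$.
- **Computational efficiency.** If a lower bound on $\Delta$ is known, as the choice of the number of features in [1] requires, the time per observation does not grow with the length of the stream (Corollary 1).
- **Minimax optimality.** The condition $rs^2\gtrsim\Delta^{-2}$ is necessary up to logarithmic factors, even if features and stored observations are selected adaptively (Theorem 4). With polylogarithmic time and memory, the worst-case delay has order $\Delta^{-4}$ up to logarithmic factors.

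Section 2 reviews related work and Section 3 fixes notation. Section 4 presents the detector, Section 5 the lower bounds, and Section 6 the limitations. All proofs are in the appendix.

**Table 1.** Guarantees for fixed $d$ and $\alpha$, omitting logarithmic factors.

| Algorithm | Support | Time per observation | Memory | Delay |
|---|---|---|---|---|
| Online RFF-MMD [1] | compact | $\Delta^{-4}$ | $\Delta^{-4}$ | $\Delta^{-2}$ |
| **Pooled RFF** | any | $r$ | $s$ | $\Delta^{-2}+(rs^2)^{-1}\Delta^{-4}$ |
| with equal budgets | any | $\Delta^{-2/3}$ | $\Delta^{-2/3}$ | $\Delta^{-2}$ |
| with least time | any | $1$ | $\Delta^{-1}$ | $\Delta^{-2}$ |
| with least memory | any | $\Delta^{-2}$ | $1$ | $\Delta^{-2}$ |

## 2 Related work

Kernel detectors other than [1] include Scan $B$-statistics [2] and online kernel CUSUM [3], which use reference data, and methods with forgetting factors [4, 5]. Moen [6] turns offline tests into online detectors on a geometric grid, and Bhattacharyya and Ramdas [7] use conformal martingales. A logarithmic factor in the delay is unavoidable even for known distributions [8, 9]. We know of no earlier characterization of the MMD detection delay under simultaneous time and memory constraints.

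In offline testing, Choi and Kim [10] show that the RFF test with a fixed number of features is inconsistent. Their guarantee against general MMD alternatives uses order $\Delta^{-2}$ features. The linear-time statistic of Gretton et al. [11] needs order $\Delta^{-4}$ observations and reads both samples together. Optimal tests in near-linear time are known under tail conditions [12] and for particular product kernels in low dimension [13]. Phillips and Tai [14] sketch the Gaussian kernel distance with almost relative error.

Our algorithm uses several ideas from theoretical computer science. Inspecting many items coarsely and few items finely is Levin's work investment strategy [15]. Sharing counters through four-wise independent weights comes from streaming sketches [16, 17], and the polynomial construction of such weights goes back to Joffe [18]. The scale-dependent confidence levels follow the multiscale calibration of Dümbgen and Spokoiny [19].

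The lower bounds adapt the martingale bound on the first-order Fourier coefficients of decision trees [20], bounds on Fisher information under communication constraints [21], the direct sum method [22], and the passage from Poincaré inequalities to concentration [23].

## 3 Preliminaries

### 3.1 Problem statement

The observations $X_1,X_2,\dots\in\mathbb R^d$ are independent, with unknown law $P$ up to an unknown time $\eta$ and unknown law $Q$ afterwards. A detector is an extended stopping time $N$, which may use randomness independent of the data. We write $\mathbb P_\eta$ for probability over both sources of randomness, and $\mathbb P_\infty$ when there is no change. A detector has *level* $\alpha\in(0,1)$ if $\mathbb P_\infty(N<\infty)\le\alpha$ for every $P$.

### 3.2 The MMD and random Fourier features

**Assumption 1.** The kernel is $K(x,y)=\int\cos(\omega^{\mathsf T}(x-y))\,d\Lambda(\omega)$ for a symmetric probability measure $\Lambda$ on $\mathbb R^d$.

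By Bochner's theorem, this covers every continuous translation-invariant kernel with $K(0,0)=1$, hence all kernels of [1]. Let $\varphi_P$ denote the characteristic function of $P$. Fubini's theorem gives
$$\mathrm{MMD}_K[P,Q]^2=\int\delta(\omega)^2\,d\Lambda(\omega),\qquad \delta(\omega):=|\varphi_P(\omega)-\varphi_Q(\omega)|\le2. \tag{1}$$

An RFF [24] is a function $\cos(\omega^{\mathsf T}x+\phi)$ with $\omega\sim\Lambda$ and an independent uniform phase $\phi$. We sample frequencies by a map $\Psi$ that sends the uniform law on $[0,1)^\kappa$ to $\Lambda$.

As in [1], costs treat $d$ as fixed. Evaluating $\Psi$ or a feature takes one unit of time. One unit of memory holds an observation, $\kappa+1$ uniform random numbers, or an integer of $O(\log n)$ bits at time $n$. For the Gaussian kernel, each unit amounts to $O(d)$ scalar operations or scalars.

## 4 Online change point detection via pooled features

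### 4.1 The Pooled RFF stopping time

Fix $\alpha\in(0,1)$ and integers $r,s\ge1$. We may assume that $s$ is a power of two, since rounding it up at most doubles the memory. Put $\beta=\lceil96\log(2/\alpha)\rceil$.

**Probes.** Draw $A_0,\dots,A_3$ independently and uniformly from $[0,1)^{\kappa+1}$, and set
$$U_i=A_0+iA_1+i^2A_2+i^3A_3 \pmod 1 .$$
Let $\omega_i$ be the image under $\Psi$ of the first $\kappa$ coordinates of $U_i$, and let $\phi_i$ be $2\pi$ times the last coordinate. A *probe of size $g$* consists of the features $f_i(x)=\cos(\omega_i^{\mathsf T}x+\phi_i)$, $1\le i\le g$. It occupies $O(1)$ units of memory for any $g$.

**A two-sample test.** The test $\mathcal T(w,L)$ compares two blocks of $w$ observations. Here $w$ is a power of two and $L$ is an integer with $\log(2/\alpha)\le L\le w/32$. Let $h$ be the largest power of two satisfying
$$h\le\min\Big\{\frac w{32L},\ s\sqrt{\frac{rw}L}\Big\}. \tag{2}$$

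The test has one *layer* for each $k\in\{1,2,4,\dots,h\}$. If $k\ge h/s$, the layer is *stored* and we set $g=1$. Otherwise it is *pooled* and we set $g=\max\{1,k/s\}$. In both cases, put
$$u=k/g,\qquad \ell=h/u,\qquad b=32(L+\log_2u),\qquad v=\lfloor w/b\rfloor .$$
Since $L+\log_2u\le Lu$, we have $b\ell\le32Lh\le w$, so $\ell\le v$. The layer proceeds as follows.

1. Draw $\beta u$ independent probes of size $g$, and number their features $0,\dots,\beta k-1$.
2. Assign to feature number $c$ the $\ell$ distinct positions $c\ell,\dots,c\ell+\ell-1$ modulo $v$.
3. Take $b$ disjoint consecutive batches of length $v$ from each block. Write $X_{e,\tau}$ and $Y_{e,\tau}$ for the observations at position $\tau$ of batch $e$ in the first and second block.
4. For each probe, with features $f_i$ and position sets $T_i$, compute
$$Z_e=\sum_{i=1}^g\sum_{\tau\in T_i}\big(\tilde f_i(X_{e,\tau})-\tilde f_i(Y_{e,\tau})\big),\qquad e=1,\dots,b. \tag{3}$$
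Here $\tilde f_i$ is $f_i$ rounded to the nearest multiple of $1/(g\ell)$.

A probe *fires* if at least $3b/4$ of its $Z_e$ are positive, or at least $3b/4$ are negative. The layers use independent probes, and the test rejects if any probe fires.

**The stopping time.** For $j\ge1$ and $q\ge2$, put $w=2^j$ and $L_{j,q}=\lceil\log(2jq/\alpha)\rceil$. Divide the stream into consecutive blocks of length $w$. If $L_{j,q}\le w/32$, then *test $(j,q)$* applies $\mathcal T(w,L_{j,q})$ to blocks $q$ and $q+2$. Define
$$N=\inf\{(q+3)2^j:\ \text{test }(j,q)\text{ rejects}\}. \tag{4}$$

### 4.2 The Pooled RFF algorithm

Test $(j,q)$ is active during blocks $q,\dots,q+3$, and its layers are implemented in two ways.

1. **Pooled layers** keep one integer counter for each $g\ell Z_e$. When an observation arrives at position $\tau$, they evaluate the features numbered $\lfloor z/\ell\rfloor$ for $z=\tau,\tau+v,\dots$ below $\beta k\ell$. Probes and counters are created at first use. The counters are inspected during block $q+3$.
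2. **Stored layers** need a smaller set of positions, so for them we replace $v$ by $\ell$ in steps 2 and 3. They retain the resulting $2b\ell\le2bs$ observations and process their probes one at a time during block $q+3$.

The work assigned to block $q+3$ is spread evenly over its $w$ steps. The statistical analysis uses only that each feature has $\ell$ distinct positions in each batch.

**Example 1.** The following informal calculation explains the term $rs^2$. Suppose that $\delta^2=k\Delta^2$ on a fraction $1/k$ of the frequencies and vanishes elsewhere. We must try about $k$ frequencies, each on about $1/(k\Delta^2)$ observations. If $k\ge1/(s\Delta^2)$, these observations fit in memory. If $k\le s$, each feature can have its own counter. In between, $g=k/s$ features share a counter, which multiplies the variance by $g$. The total work is then $g/\Delta^2\le1/(s^2\Delta^4)$, and it is done at $r$ operations per observation.

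### 4.3 Theoretical results

Throughout this section, Assumption 1 holds and $N$ is given by (4).

**Theorem 1.** *The detector $N$ has level $\alpha$.*

**Theorem 2.** *At every time $n\ge2$, the detector uses $O(r\log^3(n/\alpha))$ units of time and $O(s\log(2/\alpha)\log^3(n/\alpha))$ units of memory.*

For $\Delta>0$, define
$$\Gamma=\Gamma(\Delta)=\frac1{\Delta^2}+\frac1{rs^2\Delta^4},\qquad \lambda=\log\frac{(3+\eta/\Gamma)\log_2(2\eta)}{\alpha}.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $\mathrm{MMD}_K[P,Q]\ge\Delta$ and $\eta\ge C\Gamma\lambda$, then*
$$\mathbb P_\eta\big((N-\eta)^+\le C\,\Gamma\lambda\big)\ge1-\alpha .$$

By (1), $\Gamma\ge1/4$, and hence $\lambda\le3\log(2\eta/\alpha)$. When $rs^2\ge\Delta^{-2}$, we thus recover the conclusion of [1, Theorem 3] with no additional logarithm in the delay. The condition on $\eta$ holds as soon as $\eta/\Gamma$ exceeds a constant multiple of $\log(2\log_2(2\eta)/\alpha)$. This replaces the $\log\eta$ in the signal strength condition of [1] by $\log\log\eta$.

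The detector does not use $\Delta$. If the smallest change of interest is known, most of its tests can be dropped.

**Corollary 1.** *Let $\Gamma_0=\Gamma(\Delta_0)$, and run only the tests with $2^j\le2^{26}\Gamma_0L_{j,q}$. Then Theorem 1 still holds, and Theorem 3 holds for all $\Delta\ge\Delta_0$. With $F=\log(2/\alpha)\log^3(2+\Gamma_0)$, the time per observation is $O(rF)$ and the memory is $O(sF\log(n/\alpha))$.*

For fixed $\alpha$, small $\Delta_0$ and $r=s=\lceil\Delta_0^{-2/3}\rceil$, the time is $O(\Delta_0^{-2/3}\log^3(1/\Delta_0))$, and the memory is larger by a factor $\log n$. In [1], both are of order $\Delta_0^{-4}\log n$.

## 5 Minimax optimality of Pooled RFF

**Definition 1.** A *feature detector with budget $(r,s,B)$*, for positive integers $r,s,B$, has free access to the current time and to a random seed. The seed contains a sequence of frequencies, each with law $\Lambda$, with arbitrary dependence.

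Between observations, the detector keeps $sB$ bits and at most $s$ past observations, together with their arrival times. At each step it makes at most $r$ adaptive queries. A query selects one of the frequencies $\omega$ and a current or retained observation $X$, and returns $e^{\mathrm i\omega^{\mathsf T}X}$ exactly. The detector has no other access to the data, and all other computation is free.

The detector is *oblivious* if its choices of queries and of retained observations depend only on the seed and the time.

Up to any time $n$, Pooled RFF is an oblivious feature detector with the budget of Theorem 2 and $B=O(\log n)$. Online RFF-MMD with finite-precision sums is also oblivious.

**Theorem 4.** *There is an absolute constant $c>0$ and, for each $d$, a non-negative kernel $K$ satisfying Assumption 1 with $\operatorname{supp}\Lambda=\mathbb R^d$ and $\int\|\omega\|^2d\Lambda<\infty$, such that the following holds. Let $0<\Delta\le c$, $\eta\in\mathbb N$ and $B\ge\log_2(2\eta)$, and put*
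$$m_1=\frac c{\Delta^2}+\frac c{rs^2B\,\Delta^4\log^4(1/\Delta)},\qquad m_2=\frac c{\Delta^2}+\frac c{rs^3B^2\Delta^4\log^4(1/\Delta)} .$$
*Let $N$ be a feature detector with budget $(r,s,B)$ and level $1/8$. In each case below, the stated inequality holds for some finitely supported $P,Q$ with $\mathrm{MMD}_K[P,Q]\ge\Delta$.*

*(a) If $\eta\le m_1$, then $\mathbb P_\eta(N<\infty)\le1/2$.*

*(b) If $N$ is oblivious, then $\mathbb P_\eta(N\le\eta+m_1)\le1/2$.*

*(c) For arbitrary $N$, $\mathbb P_\eta(N\le\eta+m_2)\le1/2$.*

*The budget is needed only up to time $\eta$, $\eta+m_1$ and $\eta+m_2$, respectively.*

The kernel and the distributions satisfy the regularity and support assumptions of [1]. Up to logarithmic factors, the three parts have the following consequences.

- By (a), the signal strength condition of Theorem 3 is optimal among all feature detectors. In particular, the guarantee of [1, Theorem 3] requires $rs^2\gtrsim\Delta^{-2}$, so time and memory cannot both be of smaller order than $\Delta^{-2/3}$.
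- By (b), the delay of Theorem 3 is optimal among oblivious detectors for every $\eta$ that the theorem covers.
- By (c), this delay is optimal among all feature detectors when the memory is polylogarithmic.

## 6 Limitations

Theorem 4 concerns one kernel in each dimension and detectors that access the data through RFFs. It does not exclude faster methods that use the geometry of a particular kernel. For adaptive detectors with large memory and $\eta\gg\Gamma$, a factor $s$ remains between Theorem 3 and Theorem 4(c). We have not optimized the constants, which are large, or the powers of the logarithms, and we make no claim about empirical performance.

## A Appendix

Appendix A.1 proves the results of the main text. It uses the lemmas of Appendix A.2 and the standard facts (E1)–(E4) listed in Appendix A.3.

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

Suppose there is no change, and condition on a probe. Its $Z_e$ are independent, and exchanging the two blocks shows that each is symmetric. By (E1), the probe fires with probability at most $2e^{-b/8}\le2e^{-4L}/u$.

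A layer has $\beta u$ probes. Test $(j,q)$ has at most $j$ layers and exists only if $j\ge5$. Since $\beta\le72/\alpha$,
$$\mathbb P_\infty(N<\infty)\le\sum_{j\ge5}\sum_{q\ge2}2\beta j\Big(\frac\alpha{2jq}\Big)^4\le\frac{\beta\alpha^4}{8}\cdot\frac1{32}\cdot\frac1{12}\le\alpha.\qquad\square$$

#### A.1.2 Proof of Theorem 2

Every layer satisfies
$$k\ell=gh\le rw/L. \tag{5}$$
For $g=1$, this follows from the first bound in (2). Otherwise $g=k/s<h/s^2$, and it follows from the second.

A pooled layer has $v\ge w/(2b)$, so it evaluates at most $\lceil\beta k\ell/v\rceil\le1+2\beta rb/L$ features per observation. During block $q+3$, either type of layer performs $O(\beta k\ell b)$ operations over $w$ steps. By (5), each layer therefore takes $O(\beta rb/L)$ time per step.

A pooled layer has $u\le s$ and holds $\beta u$ probes and $\beta ub$ integers. Each integer has absolute value at most $2(g\ell)^2\le2w^4$. A stored layer holds at most $2bs$ observations, one probe and $O(1)$ integers. Each layer thus uses $O(\beta sb)$ memory.

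A test active at time $n$ has $w<n$, and at most four tests are active for each $w$. There are therefore $O(\log^2n)$ active layers. Each has $b=O(\log(n/\alpha))$ and $\beta\le96L$, and the claim follows. $\square$

#### A.1.3 Proof of Theorem 3

We first show that, if the two blocks have laws $P^{\otimes w}$ and $Q^{\otimes w}$, then
$$w\ge2^{24}\Gamma L\quad\Longrightarrow\quad\mathbb P(\mathcal T(w,L)\text{ rejects})\ge1-\alpha. \tag{6}$$
Under the condition in (6), both terms in (2) are at least $2^{12}/\Delta^2$. Hence $h\ge2^{11}/\Delta^2$.

*Step 1: heavy frequencies.* Call $\omega$ *$k$-heavy* if $\delta(\omega)^2\ge2^{10}k/h$, and let $p_k$ be the $\Lambda$-measure of such frequencies. Since $\delta^2\le4$,
$$\delta(\omega)^2\le\frac{2^{10}}h+\sum_k\frac{2^{11}k}h\,\mathbf 1\{\omega\text{ is }k\text{-heavy}\},$$
where the sum runs over the layers. Integrating and using (1) gives
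$$\sum_kkp_k\ge\tfrac12. \tag{7}$$

*Step 2: one probe.* A nonsingular integer matrix defines a continuous surjective endomorphism of the torus, which preserves the uniform law. Applied to Vandermonde matrices, this shows that any four of the $U_i$ are independent and uniform. The family of phases is also independent of the family of frequencies.

Consider a probe in layer $k$. The number of its $k$-heavy frequencies has mean $gp_k$ and second moment at most $gp_k+(gp_k)^2$. By (E2), this number is positive with probability at least $\frac12\min\{1,gp_k\}$. Condition on frequencies for which it is positive.

Put $D_i=\int f_i\,d(P-Q)$ and $D=\sum_iD_i$. Over the phases, the $D_i$ are four-wise independent and centered, with $\mathbb ED_i^2=\delta(\omega_i)^2/2$ and $\mathbb ED_i^4=3\delta(\omega_i)^4/8$. Thus $\mathbb ED^4\le3(\mathbb ED^2)^2$. By (E2), with probability at least $1/12$,
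$$D^2\ge\tfrac12\mathbb ED^2\ge2^8k/h=2^8g/\ell .$$

Let $Z_e^\circ$ denote (3) without rounding. Given the probe, its mean is $\ell D$ and its variance is at most
$$\sigma^2:=\sum_\tau\int\Big(\sum_{i:\,\tau\in T_i}f_i\Big)^2d(P+Q).$$
The mean of $\sigma^2$ over the phases is $g\ell$, so $\sigma^2>24g\ell$ has probability at most $1/24$.

Call the probe *good* if $|\ell D|\ge16\sqrt{g\ell}$ and $\sigma^2\le24g\ell$. Removing the conditioning, the probe is good with probability at least $\frac1{48}\min\{1,gp_k\}$.

*Step 3: a good probe exists and fires.* Write $u_k\ge1$ for the value of $u$ in layer $k$. By (7), the probabilities of being good, summed over all probes, are at least
$$\frac\beta{48}\sum_k\min\{u_k,kp_k\}\ge\frac\beta{96}.$$
The probes are independent, so a good one exists except with probability $e^{-\beta/96}\le\alpha/2$.

Condition on all probes and fix a good one. By Chebyshev's inequality, $|Z_e^\circ-\ell D|<14\sqrt{g\ell}$ with probability at least $7/8$. Since $|Z_e-Z_e^\circ|\le1$, on this event $Z_e$ has the sign of $D$. The batches are independent, so by (E1) the probe fails to fire with probability at most $e^{-b/32}\le e^{-L}\le\alpha/2$. This proves (6).

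*Step 4: choice of the test.* Take $C=2^{28}$, and let $w=2^j$ satisfy $2^{25}\Gamma\lambda\le w<2^{26}\Gamma\lambda$. Put $q=\lfloor\eta/w\rfloor$, which is at least $2$. We have $2q\le\eta/\Gamma$, $j\le\log_2\eta$ and $\lambda>1$. Hence $L_{j,q}\le\lceil\lambda\rceil\le2\lambda$, and
$$w\ge2^{24}\Gamma L_{j,q}. \tag{8}$$
In particular, test $(j,q)$ exists. As $qw\le\eta<(q+1)w$, block $q$ is drawn from $P$ and block $q+2$ from $Q$. By (6), with probability at least $1-\alpha$,
$$N\le(q+3)w\le\eta+3w\le\eta+C\Gamma\lambda.\qquad\square$$

#### A.1.4 Proof of Corollary 1

Dropping tests preserves the level. In Step 4 above, use instead the smallest $j$ for which (8) holds with $q=q_j=\lfloor\eta/2^j\rfloor$. This does not increase the delay bound. Since $q_{j-1}\le2q_j+1\le eq_j$, we have $L_{j-1,q_{j-1}}\le2L_{j,q_j}$. Minimality then gives $2^j<2^{26}\Gamma L_{j,q_j}$, so this test is retained.

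A test active at time $n$ satisfies $2n/(5w)\le q\le2n/w$ and $j\ge5$. Hence
$$\log(n/\alpha)-\log w\le L\le2\log(n/\alpha).$$
Together with $32L\le w\le2^{26}\Gamma_0L$, this yields
$$\log(n/\alpha)\le w\le2^{27}\Gamma_0\log(n/\alpha),\qquad h\le2^{21}\Gamma_0 .$$
So the number of active tests, the number of layers per test, and $b/L$ are all $O(\log(2+\Gamma_0))$. The costs per layer from Appendix A.1.2 complete the proof. $\square$

#### A.1.5 Proof of Theorem 4

All constants $c_i$ and $C_i$ below are positive and absolute.

*Step 1: the kernel.* Let $\mathsf p_j$ be the $j$-th odd prime, let $e_1$ be the first coordinate vector, and put $\omega_j^*=\pi(1-1/\mathsf p_j)e_1$. Let $\Lambda_1$ be the symmetric probability measure on $\{\pm\omega_j^*\}$ with weights proportional to $1/(j\log^2(j+1))$. Let $\Lambda_2$ be a symmetric, purely atomic probability measure with finite second moment whose atoms are exactly $2\pi$ times the vectors with dyadic rational coordinates.

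Let $\Lambda$ put mass $1/2$ at zero and distribute the rest as $(\Lambda_1+\Lambda_2)/4$. The mass at zero makes $K$ non-negative, and $\Lambda_2$ gives full support.

Take $P,Q$ on $\{0,e_1\}$ with masses $1/2$ and $1/2+C_0\Delta$ at $e_1$. For suitable $C_0$, the atom $\omega_1^*$ gives $\mathrm{MMD}_K[P,Q]\ge\Delta$. By (E3), $\mathrm{TV}(P^{\otimes t},Q^{\otimes t})\le1/8$ for $t\le c_0\Delta^{-2}$. Compare with the constant stream $Q$ in (a), and with the constant stream $P$ in (b) and (c). This proves all three claims with $c_0\Delta^{-2}$ in place of $m_1$ and $m_2$.

*Step 2: reduction to an array of bits.* Let $C_1$ be a large integer and put $\nu=C_1s$. Let $R\ge C_1sB$ and $m$ be integers such that
$$\text{(a) } m=0,\ \ \eta\le\frac{R^2}{rB};\qquad\text{(b) } 1\le m\le\frac{R^2}{rB};\qquad\text{(c) } 1\le m\le\frac{R^2}{rsB^2}. \tag{9}$$

For $T\ge R$ and $x\in\{0,1\}^R$, the Chinese remainder theorem provides an integer $\chi(x)$ with the following properties. It is congruent to $x_j$ modulo $\mathsf p_j$ for $j\le R$. It is divisible by $2^T$ and by $\mathsf p_j$ for $R<j\le T$. For $\theta\in(0,1)^R$, let $P_\theta$ be the law of $\chi(x)e_1$ when the $x_j$ are independent Bernoulli$(\theta_j)$ variables. Observation $t$ then corresponds to a row $(x_{tj})_{j\le R}$ of bits.

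For $j\le R$, a query at $\pm\omega_j^*$ reveals exactly the bit $x_{tj}$. Define the *ideal run* by answering $1$ to every other query. It does not depend on $T$. For a fixed seed, the ideal runs up to time $\eta+m$, over all bit arrays, use finitely many frequencies, and almost surely these are atoms of $\Lambda$. Once $T$ is large enough, the true answers at these atoms agree with the ideal ones. We can therefore fix $T$ so that, outside a set of seeds of probability at most $1/16$, the real and ideal runs coincide up to time $\eta+m$ on every array. Fix a seed outside this set.

Draw $\theta_1,\dots,\theta_R$ independently from Beta$(\nu,\nu)$. Form $\theta'$ by redrawing a uniformly chosen coordinate $J$. We show that, averaged over $(\theta,\theta')$, a change from $P_\theta$ to $P_{\theta'}$ raises the probability of the event in the theorem by at most $1/8$. The comparison is with the constant stream $P_{\theta'}$ in (a), and with the constant stream $P_\theta$ in (b) and (c).

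Let $M$ record the detector's bits at time $\eta$, the arrival times of its retained observations, and whether it has stopped. It takes at most $2^{sB+1}(\eta+1)^s\le e^H$ values, where $H=3sB$. For a value $\mathsf m$, let $V_{\mathsf m}$ be the rows at the arrival times listed in $\mathsf m$.

For each fixed $\mathsf m$, the coordinates of $\theta$ given $V_{\mathsf m}$ are independent Beta variables with parameters in $[\nu,2\nu]$. The mutual information satisfies $I(\theta_j;V_{\mathsf m})\le s\,\mathbb E\,\mathrm{KL}(\mathrm{Ber}(\theta_j)\|\mathrm{Ber}(\tfrac12))\le4s\operatorname{Var}\theta_j\le s/(2\nu)$. By (E3),
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(\theta_j\mid V_{\mathsf m}),\mathcal L(\theta_j)\big)\le\frac1{2\sqrt{C_1}}, \tag{10}$$
where $\mathcal L$ denotes the law.

*Step 3: case (a).* Let $\mu_\theta$ be the law of $W=(M,V_M)$ under $P_\theta$. The rest of the run depends only on $W$ and the later observations, so it suffices to bound $\mathbb E\,\mathrm{TV}(\mu_\theta,\mu_{\theta'})$.

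Put $y_{tj}=x_{tj}-\theta_j$. Differentiating the product likelihood gives
$$\theta_j(1-\theta_j)\,\partial_j\mu_\theta(z)=\mathbb E_\theta\Big[\mathbf 1\{W=z\}\sum_{t\le\eta}y_{tj}\Big].$$
Let $\varepsilon_j(z)\in\{\pm1\}$ be the sign of this quantity, taken to be $1$ when it vanishes. Then
$$\sum_j\theta_j(1-\theta_j)\|\partial_j\mu_\theta\|_1=\mathbb E_\theta\sum_{t\le\eta,\ j\le R}\varepsilon_j(W)\,y_{tj}. \tag{11}$$
We split the cells $(t,j)$ into three groups.

- *Cells neither queried nor retained.* Conditioning on the query transcript and the retained rows fixes $W$ and places no constraint on these cells. They contribute zero.
- *Cells in retained rows.* For fixed $\mathsf m$ and a fixed sign vector, the signed sum over $V_{\mathsf m}$ has at most $sR$ independent centered terms. There are at most $e^H2^R$ such sums. By (E1), these cells contribute at most $\sqrt{sR(H+R)/2}$.
- *Other queried cells.* Fix $\mathsf m$ and condition on $V_{\mathsf m}$, which fixes the signs $\varepsilon_j(\mathsf m,V_{\mathsf m})$. Sum $\varepsilon_j(\mathsf m,V_{\mathsf m})y_{tj}$ over the queried cells outside $V_{\mathsf m}$, in the order in which they are first read. This is a martingale with at most $r\eta$ increments, each in an interval of length one. Maximizing over $\mathsf m$ and using (E1), these cells contribute at most $\sqrt{r\eta H/2}$.

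Apply Lemma 1(ii) to each $\mu_\theta(z)$ as a function of $\theta_J$. With (11) and (9), we obtain
$$\mathbb E\,\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le\frac{20}{R\sqrt\nu}\sqrt{sR(H+R)+r\eta H}\le20\sqrt{7/C_1}.$$
This is at most $1/8$ for large $C_1$.

*Step 4: case (b).* The retained rows $V$ now have deterministic arrival times. Let $Y_j$ list the post-change bits of column $j$ that are scheduled to be read by time $\eta+m$. Its length $n_j$ is deterministic, and $\sum_jn_j\le rm$. The event $\{N\le\eta+m\}$ is a function of $(M,V,Y)$, where $Y=(Y_j)_j$.

Fix $J=j$. By (10), at a cost of $1/(2\sqrt{C_1})$ in total variation, we may draw $\theta'_j$ from $\mathcal L(\theta_j\mid V)$ instead of the prior. Let $\mathrm{TV}_j$ be the distance between the laws of $(M,V,Y)$ in this modified experiment and under no change. The conditional laws and mutual informations below refer to the latter.

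Put $U=(V,(Y_i)_{i\ne j})$ and $\rho_\vartheta=\mathcal L(M\mid U,\theta_j=\vartheta)$. Let $\vartheta,\vartheta'$ be independent draws from $\mathcal L(\theta_j\mid U)=\mathcal L(\theta_j\mid V)$. Given $U$, the law of $(M,Y_j)$ is the mean of $\rho_{\vartheta'}\otimes\mathrm{Ber}(\vartheta')^{\otimes n_j}$ under no change. In the modified experiment, it is the mean of $\rho_{\vartheta}\otimes\mathrm{Ber}(\vartheta')^{\otimes n_j}$. By (E3) and Lemma 1(iii),
$$\begin{aligned}\mathrm{TV}_j^2\le\mathbb E\big\|\sqrt{\rho_\vartheta}-\sqrt{\rho_{\vartheta'}}\big\|_2^2&=2\sum_{\mathsf m}\mathbb E\operatorname{Var}\Big(\sqrt{\rho_{\theta_j}(\mathsf m)}\,\Big|\,U\Big)\\&\le\Big(2+\frac{n_j}\nu\Big)\sum_{\mathsf m}\mathbb E\operatorname{Var}\Big(\sqrt{\rho_{\theta_j}(\mathsf m)}\,\Big|\,V,Y\Big).\end{aligned}$$

Given $(U,\theta_j)$, the variables $M$ and $Y_j$ are independent, so $\rho_{\theta_j}=\mathcal L(M\mid V,Y,\theta_j)$. By (E3), the last sum is at most
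$$\mathbb E\big\|\sqrt{\rho_{\theta_j}}-\sqrt{\mathcal L(M\mid V,Y)}\big\|_2^2\le I(M;\theta_j\mid V,Y).$$
The $\theta_j$ are independent given $(V,Y)$. The chain rule therefore gives $\sum_jI(M;\theta_j\mid V,Y)\le I(M;\theta\mid V,Y)\le H$. By the Cauchy–Schwarz inequality and (9),
$$\frac1R\sum_j\mathrm{TV}_j\le\frac1R\sqrt{(2R+rm/\nu)H}\le\frac3{\sqrt{C_1}}.$$
The total increase is at most $4/\sqrt{C_1}\le1/8$.

*Step 5: case (c).* Let $f_{\mathsf m,V}(\theta)$ be the probability that the ideal run has stopped by time $\eta+m$, when it starts from $(\mathsf m,V)$ at time $\eta$ and the later rows have parameter $\theta$. The increase to be bounded is $\mathbb ED_M$, where
$$D_{\mathsf m}=\mathbb E\big[f_{\mathsf m,V_{\mathsf m}}(\theta')\mid\theta,V_{\mathsf m}\big]-f_{\mathsf m,V_{\mathsf m}}(\theta).$$

Put $\epsilon=1/64$ and fix $\mathsf m$. The $R$ distances in (10) are independent, lie in $[0,1]$, and have mean at most $\epsilon$ for large $C_1$. By (E1), their average exceeds $2\epsilon$ with probability at most $e^{-2R\epsilon^2}$. Outside this event, redrawing coordinate $J$ from its law given $V_{\mathsf m}$ changes $D_{\mathsf m}$ by at most $2\epsilon$.

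Now apply Lemma 2 conditionally on $V_{\mathsf m}$, with depth $rm$. By (9), $R\sqrt{\nu/(rm)}\ge\sqrt{C_1}\,sB$. Hence
$$\mathbb P(D_{\mathsf m}>7\epsilon)\le e^{-2\epsilon^2C_1sB}+\frac2\epsilon e^{-\epsilon^2\sqrt{C_1}\,sB/20}\le\epsilon e^{-H}$$
for large $C_1$. A union bound over $\mathsf m$ gives $\mathbb ED_M\le8\epsilon=1/8$.

*Step 6: conclusion.* Average over the seed and use the level of $N$. In each case, the event in the theorem has mean probability at most $1/8+1/8+1/16=5/16$ over $(\theta,\theta')$. By Lemma 1(i), $|\theta_J-\theta'_J|\ge1/(40\sqrt\nu)$ with probability at least $3/4$. Some pair with this separation therefore gives the event probability at most $5/12$.

Since $|e^{\mathrm i\pi(1-1/\mathsf p_J)}-1|^2\ge3$, the contribution of $\omega_J^*$ to (1) shows that this pair satisfies
$$\mathrm{MMD}_K[P_\theta,P_{\theta'}]^2\ge\frac{c_1}{sR\log^2(R+1)},$$
where we may take $c_1\le1$. Choose
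$$R=\Big\lfloor\frac{c_1}{4s\Delta^2\log^2(1/\Delta)}\Big\rfloor .$$

Suppose $R\ge C_1sB$. For small $\Delta$ we have $R+1\le\Delta^{-2}$, so the MMD is at least $\Delta$. The upper limits in (9) are then at least constant multiples of the second terms of $m_1/c$ and $m_2/c$. If instead $R<C_1sB$, these second terms are $O(\Delta^{-2})$, and Step 1 suffices. In each case we use the stronger of the available bounds and take $c$ small enough. $\square$

### A.2 Auxiliary results

**Lemma 1.** *Let $\Theta,\Theta'$ be independent Beta$(a,a')$ variables, with $1\le\nu\le a,a'\le2\nu$.*

*(i) The density of $\Theta$ is at most $5\sqrt\nu$.*

*(ii) For locally absolutely continuous $G$ on $(0,1)$,*
$$\mathbb E|G(\Theta)-G(\Theta')|\le\frac{40}{\sqrt\nu}\,\mathbb E\big[\Theta(1-\Theta)|G'(\Theta)|\big].$$

*(iii) If $Y$ consists of $n$ conditionally independent Bernoulli$(\Theta)$ variables and $G$ is bounded and measurable, then*
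$$\operatorname{Var}G(\Theta)\le\Big(1+\frac n{2\nu}\Big)\mathbb E\operatorname{Var}(G(\Theta)\mid Y).$$

*Proof.* (i) The density $p$ is log-concave, and the variance is $aa'/((a+a')^2(a+a'+1))\ge1/(25\nu)$. Apply (E4).

(ii) Let $F$ be the distribution function and $\bar\theta$ the mean. Part (i) implies $\mathbb E|\Theta-\bar\theta|\ge1/(20\sqrt\nu)$. Differentiation verifies that
$$\mathbb E\big[(\Theta-\bar\theta)\mathbf 1\{\Theta>t\}\big]=\frac{t(1-t)p(t)}{a+a'}.$$
For $t\ge\bar\theta$, the left side is at least $(1-F(t))\,\mathbb E(\Theta-\bar\theta)^+$, because $\mathbb E[\Theta\mid\Theta>t]$ increases with $t$. For $t<\bar\theta$, it is likewise at least $F(t)\,\mathbb E(\bar\theta-\Theta)^+$. Both expectations are at least $1/(40\sqrt\nu)$. Hence
$$F(t)(1-F(t))\le\frac{20}{\sqrt\nu}\,t(1-t)p(t).$$
Substitute this in $\mathbb E|G(\Theta)-G(\Theta')|\le\int_0^12F(1-F)|G'|\,dt$.

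(iii) We recall the eigenvalue computation of [25]. The operator $G\mapsto\mathbb E[\mathbb E[G(\Theta)\mid Y]\mid\Theta]$ is self-adjoint on $L^2(p)$. The formulas for Beta and binomial moments show that it maps $t^k$ to a polynomial of degree at most $k$, whose coefficient of $t^k$ is
$$\prod_{i=0}^{k-1}\frac{n-i}{n+a+a'+i}.$$
The orthogonal polynomials of $p$ therefore form an eigenbasis. The eigenvalues for $k\ge1$ lie in $[0,n/(n+2\nu)]$. Thus $\operatorname{Var}\mathbb E[G(\Theta)\mid Y]\le\frac n{n+2\nu}\operatorname{Var}G(\Theta)$, and the law of total variance gives the claim. $\square$

**Lemma 2.** *Let $\theta_1,\dots,\theta_R$ be independent, each with a law as in Lemma 1. Form $\theta'$ by redrawing a uniformly chosen coordinate from its own law. Let $f(\theta)$ be the acceptance probability of a decision tree of depth at most $n$ on an array of independent bits, whose column $j$ has mean $\theta_j$. If $1/\epsilon\in\mathbb N$, then*
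$$\mathbb P\big(\mathbb E[f(\theta')\mid\theta]>f(\theta)+5\epsilon\big)\le\frac2\epsilon\exp\Big(-\frac{\epsilon^2R}{20}\sqrt{\frac\nu n}\Big).$$

*Proof.* Put $\zeta_j=\arcsin\sqrt{\theta_j}$, and let $\mathsf d$ be the maximum distance in these coordinates. For two parameters at distance $\mathsf d$, the laws of each bit have Hellinger affinity at least $\cos\mathsf d$. By induction on the depth, the laws of the leaf have affinity at least $\cos^n\mathsf d$. By (E3), $f$ is $\sqrt n$-Lipschitz for $\mathsf d$.

For $\tau\in\{\epsilon,2\epsilon,\dots,1\}$, let
$$\mathcal C_\tau=\big\{\theta:\ f(\theta)\le\tau,\ \ \mathbb P(f(\theta')\ge\tau+3\epsilon\mid\theta)\ge\epsilon\big\}.$$
If $\theta$ lies in none of these sets, the smallest $\tau\ge f(\theta)$ gives $\mathbb E[f(\theta')\mid\theta]\le\tau+4\epsilon\le f(\theta)+5\epsilon$. It remains to bound the probability of a nonempty $\mathcal C_\tau$.

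Put $\varrho=\epsilon/\sqrt n$, $\gamma=\epsilon R\sqrt\nu/20$, and
$$G(\theta)=\big(e^{-\gamma\,\mathsf d(\theta,\mathcal C_\tau)}-e^{-\gamma\varrho}\big)^+.$$
If $G(\theta)>0$, some $\tilde\theta\in\mathcal C_\tau$ lies at distance less than $\varrho$ from $\theta$, so $f(\theta)<\tau+\epsilon$. Replacing the same coordinate of $\theta$ and $\tilde\theta$ by the same value does not increase their distance. Thus, with conditional probability at least $\epsilon$, we have $f(\theta')>\tau+2\epsilon$ and hence $G(\theta')=0$. By Lemma 1(ii),
$$\epsilon\,\mathbb EG\le\mathbb E|G(\theta)-G(\theta')|\le\frac{40}{R\sqrt\nu}\,\mathbb E\sum_j\theta_j(1-\theta_j)|\partial_jG|\le\frac{10\gamma}{R\sqrt\nu}\big(\mathbb EG+e^{-\gamma\varrho}\big).$$
The last step uses $\theta_j(1-\theta_j)\,d\zeta_j/d\theta_j\le1/4$, together with $\sum_j|\partial_{\zeta_j}\mathsf d(\cdot,\mathcal C_\tau)|\le1$ almost everywhere.

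The coefficient on the right is $\epsilon/2$, so $\mathbb EG\le e^{-\gamma\varrho}$. Since $G+e^{-\gamma\varrho}=1$ on $\mathcal C_\tau$, we get $\mathbb P(\mathcal C_\tau)\le2e^{-\gamma\varrho}$. Summing over $\tau$ proves the lemma. $\square$

### A.3 External statements

**(E1) Hoeffding–Azuma.** Let $Z$ be a sum of at most $n$ martingale differences, each conditionally confined to an interval of length one. Then $\mathbb Ee^{tZ}\le e^{nt^2/8}$ for all real $t$, and $\mathbb P(Z\ge z)\le e^{-2z^2/n}$ for $z>0$. The expected maximum of $k$ variables satisfying this moment generating function bound is at most $\sqrt{(n\log k)/2}$, whatever their dependence.

**(E2) Paley–Zygmund.** If $Z\ge0$, $0<\mathbb EZ^2<\infty$ and $0\le t<1$, then $\mathbb P(Z>t\,\mathbb EZ)\ge(1-t)^2(\mathbb EZ)^2/\mathbb EZ^2$.

**(E3) Distances between laws.** For densities $p,q$ with Hellinger affinity $A=\int\sqrt{pq}$,
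$$\mathrm{TV}(p,q)^2\le1-A^2\le\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q),\qquad \mathrm{TV}(p,q)^2\le\tfrac12\mathrm{KL}(p\|q).$$

**(E4) Log-concave densities** [26, Lemma 5.5]. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.
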